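# Beyond Active Queries: Provable Learning of Polynomial Networks of Linear Depth from Gaussian Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter recovery for multi-layer polynomial networks faces two obstacles: the inputs to hidden layers are not Gaussian, and errors grow from layer to layer. Tang, Chen, Ding and Fang overcome the first with active queries and pay for the second with $d^{L^2+O(L)}$ queries at depth $L$. We show that both costs can be avoided for a family of random networks. We study fully connected networks with activation $t^k$, for any fixed even $k\ge4$, and real-valued random weights that are centered and orthogonal. For **every depth $L\le d/2$**, all weights can be recovered in polynomial time from $d^{O(1)}$ **passive Gaussian examples**. The exponent depends on neither $k$ nor $L$, although the target has degree $k^L$. The labels may carry constant multiplicative noise. The main tool is an explicit reweighting of the sample under which the input to any hidden layer behaves like a uniform point on the sphere, to any prescribed inverse-polynomial accuracy.

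## 1 Introduction

Most guarantees for learning neural networks treat depth as a constant or let it grow slowly. The first layer sees Gaussian data, so Stein's lemma turns correlations with the label into information about its weights. Deeper layers see a complicated image of the Gaussian law, and the learner reaches them only through a prefix that it knows approximately.

Tang et al. (2026) identify this as the main barrier to learning multi-layer networks without overparameterization, and note that the problem is open even for polynomial activations. For input-convex networks they bypass it with active queries. They invert the recovered prefix, feed the next layer a designed distribution, and diagonalize its moments using the sign symmetry of the activation. Each layer costs further powers of the dimension, for a total of $d^{L^2+O(L)}$ queries. Their work leaves two questions. Can deep layers be reached without choosing the inputs? Must the exponent grow with depth?

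We answer both for random centered orthogonal weights. **Polynomially many passive examples and polynomial time suffice, even when the depth is proportional to the width.** At that depth the target lies in a space of polynomials of dimension $e^{\Omega(d^2)}$, and our algorithm determines the first-layer weights to $\Omega(d)$ bits.

The algorithm has three ingredients.

1. The logarithm of the label is a sum of one term per layer, with geometrically decreasing coefficients.
2. A signed weight on the examples, computed from a constant number of preceding layers, replaces the designed query distribution. It restores sign symmetry at any depth.
3. The same weight decouples the errors of different layers. All recovered layers can therefore be corrected together each time a new one is found, and errors do not accumulate.

Our target class is not comparable with that of Tang et al. Their weights are nonnegative and need not be random, while ours are signed and random, with equal output weights. Our exponent is a large absolute constant that we have not optimized.

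## 2 Related Work

**Learning Deep Networks from Examples.** Daniely, Srebro and Vardi (2023) give an approximation scheme for random networks of constant depth. Other positive results concern sparse generative networks (Arora et al., 2014), structured targets learned at logarithmic depth (Ren et al., 2026), and hierarchies whose intermediate labels are revealed (Daniely, 2026). Closest in spirit is Allen-Zhu and Li (2023), who learn quadratic networks of slowly growing depth. Their target is assumed to be a sum of layer outputs with rapidly decreasing coefficients, and later layers are used to correct earlier ones. We borrow this principle of backward correction. Here the additive structure follows from homogeneity, and consecutive coefficients differ only by the factor $k$. For random networks with Boolean outputs, statistical-query lower bounds grow with depth (Das et al., 2019; Agarwal et al., 2020). Our algorithm uses the magnitude of the label, which those models discard.

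**Parameter Recovery in Polynomial Networks.** Usevich et al. (2025) prove generic identifiability results for deep polynomial networks. Garg et al. (2020) and Shpilka and Tal (2026) reconstruct depth-four powering circuits from queries. From Tang et al. (2026) we take the idea of exposing each layer to a sign-symmetric distribution and then diagonalizing. We know of no earlier polynomial-time guarantee for recovering the real-valued weights of a polynomial network whose depth is proportional to its width.

**Label Transformations and Moment Methods.** Nonlinear functions of the label are used to learn polynomials by Chen and Meka (2020). Our expansion of the logarithm is the escape-rate series of polynomial dynamics (Hubbard and Papadopol, 1994). Our weight is a truncated likelihood ratio, an object usually used for lower bounds (Kunisky et al., 2019). The fourth-order spectral step and the antisymmetric update come from independent component analysis (Cardoso and Souloumiac, 1993; Cardoso and Laheld, 1996). Tracking overlaps and Jacobians through random layers follows Poole et al. (2016).

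## 3 Problem Setup and Preliminaries

Let $L$ be the number of hidden layers, let $r_j=d+1-j$ be their widths, and let $\sigma(t)=t^k$ act coordinatewise. Rows of weight matrices correspond to neurons. The target is
$$
f^\star(x)=\mathbf 1^\top\sigma\big(W_L\,\sigma(\cdots\sigma(W_1x))\big),\qquad x\in\mathbb R^d .
$$
A *relabeling* permutes the neurons of each layer and changes the signs of their incoming weights. For even $k$ it leaves $f^\star$ unchanged. The goal is to recover $W_1,\dots,W_L$ up to relabeling.

### 3.1 Assumptions

**Assumption 3.1 (Evenness and depth).** The degree $k\ge4$ is a fixed even integer, and $1\le L\le d/2$.

**Assumption 3.2 (Centered orthogonal weights).** Fix $B_j\in\mathbb R^{r_{j+1}\times r_j}$ whose rows form an orthonormal basis of $\mathbf 1^\perp$. Then $W_1=U_1$ and $W_j=U_jB_{j-1}$ for $j\ge2$, where the $U_j\in O(r_j)$ are independent Haar matrices.

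Thus each higher layer is uniform among matrices whose rows are orthonormal and sum to zero. Centering removes the mean of the even activation, and it costs one neuron per layer.

**Assumption 3.3 (Passive noisy data).** The learner receives $n$ independent examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f^\star(x)e^{\zeta}$. The noise $\zeta$ is independent of everything else, with mean zero and variance at most $\nu^2\le1$.

Write $\mathbb P_n$ for the sample average and $\mathbb S_j$ for the unit sphere in $\mathbb R^{r_j}$. For a standard Gaussian $\gamma$, put $\mu_i=\mathbb E\gamma^i$ and $s^2=\mu_{2k}-\mu_k^2$.

**Definition 3.4 (Normalized states and suffixes).** Set
$$
x_0=\frac{x}{\|x\|},\qquad h_j=U_jx_{j-1},\qquad g_j=\sqrt{r_j}\,h_j,\qquad x_j=\Phi_j(h_j):=\frac{B_jh_j^{\odot k}}{\|B_jh_j^{\odot k}\|}.
$$
Define
$$
\phi_j(h_j)=\log\frac{\|B_jg_j^{\odot k}\|}{s\sqrt{r_j}}\quad(j<L),\qquad
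\phi_L(h_L)=\log\frac{\mathbf 1^\top g_L^{\odot k}}{\mu_kr_L},\qquad
F_j=\sum_{i=j}^Lk^{j-i}\phi_i(h_i),
$$
with $F_{L+1}=0$. We view $F_j$ as a function of $h_j\in\mathbb S_j$. It is determined by $U_{j+1},\dots,U_L$ and is invariant under coordinate sign flips.

### 3.2 Challenges

**Exponential Precision.** The contribution of layer $j$ to $\log f^\star$ is multiplied by $k^{L-j}$. To see the last layer we therefore need exponentially accurate estimates of the first. A sample moment gives only inverse-polynomial accuracy, and real-valued weights cannot be rounded to their exact values.

**Non-Gaussian Hidden Inputs.** The law of $h_j$ is not sign symmetric for $j\ge2$. The resulting bias does not decrease with the sample size. A central limit approximation is too coarse, because our recovery steps amplify its error by powers of $d$.

## 4 Algorithm

The algorithm uses two large absolute integers $D\ll K$. Hats denote quantities computed from estimates $\widehat U_1,\dots,\widehat U_\ell$.

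### 4.1 Derived Statistics from Passive Examples

**Logarithmic Labels.** By homogeneity, there is a known constant $c_\star$, depending only on $d,k,L$, such that
$$
Y:=\log y-k^L\log\|x\|-c_\star=\sum_{j=1}^Lk^{L-j}\phi_j(h_j)+\zeta .
$$
After estimating $\ell\ge0$ layers, we form the residual
$$
R_\ell=k^{\ell-L}Y-\sum_{j\le\ell}k^{\ell-j}\phi_j(\widehat h_j).
$$
At the true weights it equals $k^{-1}F_{\ell+1}+k^{\ell-L}\zeta$.

**Gaussianizing Weights.** Let $Z\sim\mathcal N(\mu_k,s^2)$. Fix an even univariate polynomial $\eta$ with
$$
\mathbb E[\eta(\gamma)\gamma^i]=0\quad(i<3k),\qquad
\mathbb E[(1+\eta(\gamma))\gamma^{ak}]=\mathbb EZ^a\quad(a\le K).
\tag{1}
$$
The two requirements agree for $a\le2$. Such an $\eta$ exists because Gaussian moment matrices are invertible. Reweighting by $1+\eta$ gives $\gamma^k$ the first $K$ moments of a Gaussian.

For $v\in\mathbb R^r$, let $e_t(v)$ be the $t$-th elementary symmetric polynomial in $\eta(v_1),\dots,\eta(v_r)$. For a unit vector $h$, let $\bar e_t(h)=\mathbb E\,e_t(\varrho h)$ with $\varrho\sim\chi_r$. This is computed by expanding in powers of $\varrho$. With $j_0=\max\{1,j-6D\}$, define
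$$
\omega_j=\sum_{t_{j_0}+\dots+t_{j-1}\le D}\ \prod_{i=j_0}^{j-1}\bar e_{t_i}(h_i),\qquad \omega_1=1 .
$$

### 4.2 Layerwise Recovery

Let $\mathrm{He}_4(v)$ be the fourth Hermite tensor. Put
$$
\lambda_j=\frac{k}{s^2}\big((2k-2)\mu_{2k}-(k-2)\mu_k^2\big)\quad(j<L),\qquad\lambda_L=k(k-2).
$$
All these constants are at least $8$.

> **Algorithm 1.** For $\ell=1,\dots,L$, using the same sample throughout:
>
> **Stage I: Find the next layer.** Form
> $$\widehat{\mathcal M}_\ell=kr_\ell\,\mathbb P_n\big[\widehat\omega_\ell\,R_{\ell-1}\,\mathrm{He}_4(\sqrt{r_\ell}\,\widehat x_{\ell-1})\big]$$
> and view it as a self-adjoint operator on symmetric matrices. Apply the positive part $(\widehat{\mathcal M}_\ell-I)_+$ to a fresh standard Gaussian symmetric matrix. Take orthonormal eigenvectors of the result as the rows of $\widehat U_\ell$.
>
> **Stage II: Correct all recovered layers.** Repeat $\lceil\log_2(d^K/\delta)\rceil$ times, simultaneously for all $j\le\ell$:
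> $$\Theta_j=\frac{r_j}{2\lambda_j}\mathbb P_n\Big[\widehat\omega_jR_\ell\big(\widehat g_j^{\odot3}\widehat g_j^\top-\widehat g_j(\widehat g_j^{\odot3})^\top\big)\Big],\qquad\widehat U_j\leftarrow\exp(k^{j-\ell}\Theta_j)\,\widehat U_j .$$
>
> **Return** $\widehat W_1=\widehat U_1$ and $\widehat W_j=\widehat U_jB_{j-1}$ for $j\ge2$.

## 5 Main Results

We count real arithmetic operations. Logarithms, square roots, matrix exponentials and symmetric eigendecompositions are treated as polynomial-time primitives.

**Theorem 5.1 (Parameter recovery).** *There is an absolute constant $K$ with the following property. Fix $K'\ge K$. Suppose Assumptions 3.1–3.3 hold, $d\ge d_0(k,K')$, and $d^K\le n\le d^{K'}$. For every $\delta\in(0,1/2)$, Algorithm 1 runs in time $O_k(n\,d^{K}\log(1/\delta))$. With probability at least $0.99$ over the weights, the sample and its own randomness, its output satisfies, after relabeling,*
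$$
\Big(\sum_{j=1}^Lk^{2(L-j)}\|\widehat W_j-W_j\|_F^2\Big)^{1/2}\le\varepsilon:=\delta+\frac{\nu\,d^{K/4}}{\sqrt n}.
$$

Without noise, one sample of size $d^K$ thus gives arbitrary accuracy. With noise, layer $j$ is still recovered to within $k^{-(L-j)}\varepsilon$. This accuracy profile yields prediction with small relative error.

**Corollary 5.2 (Prediction).** *Suppose also that $\varepsilon\le d^{-7}$. With probability at least $0.99$, the returned network $\widehat f$ satisfies $|\log(\widehat f(x)/f^\star(x))|\le d^5\varepsilon$ outside a set of Gaussian measure $d^{-10}$.*

## 6 Proof Sketch

### 6.1 A Simple Setting

Suppose that the prefix is known and $x_{j-1}$ is exactly uniform, so that no reweighting is needed. Stage I then estimates
$$
\mathcal M_j=r_j\int F_j(U_jx)\,\mathrm{He}_4(\sqrt{r_j}\,x)\,dx .
$$
In the basis of rows of $U_j$, sign symmetry kills every entry except those of type $aaaa$ and $aabb$. These are $\lambda_j+o(1)$ and $o(1)$ respectively. Hence $(\mathcal M_j-I)_+$ outputs diagonal matrices, which reveal the basis. Similarly, if $\widehat U_j=\exp(k^{j-\ell}X_j)U_j$, then $\Theta_j\approx-X_j$, so Stage II contracts the error.

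### 6.2 Dimension and Accuracy Dependence

The central estimate is that
$$
\mathbb P_n[\omega_jG(h_j)]\approx\mathbb P_n[\omega_j]\int G
$$
for functions $G$ determined by later layers, with error $\beta=d^{-3D/5}$ relative to the size of $G$. To prove it, we pull $G$ back one layer at a time. The weight nearly preserves the mean, and each random layer shrinks the remainder by $d^{-1/10}$ in a suitable norm. Vector fields shrink as well. Together with sign symmetry, this makes the Jacobian of Stage II nearly diagonal.

The weight has size about $d^{D/2}$, so Stage II contracts within distance about $d^{-D/2}$ of the truth. Since $3/5>1/2$, a large $D$ makes the error $\beta$ smaller than this radius by any desired power of $d$. That margin absorbs all losses in a round. Each round therefore ends with the same error bound, measured in a norm in which the earlier layers count $k$ times more than before.

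## 7 Conclusion

For random centered orthogonal polynomial networks, reweighting passive examples can replace active queries, and depth enters the cost only polynomially. It remains open whether this extends to uncentered weights, general width profiles, unknown output weights, or worst-case input-convex networks.

### AI Use Statement

This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

---

**Roadmap of the Appendix.** Appendix A fixes conventions and recalls standard facts. Appendix B controls propagation through the network. Appendices C and D prove the reweighting estimates, first for one layer and then at any depth. Appendix E computes the fourth-order moments, and Appendix F proves the main results.

## A Technical Tools

**Constants.** We choose integers in the order $1\ll D\ll A\ll K$, independently of $k$. The letter $C$ denotes absolute constants that **do not depend on $D,A,K$ or $k$**. The symbol $\lesssim$ hides factors depending on $k,K,K'$ and on moment orders, but never on $d$ or the layer. The dimension $d$ is always sufficiently large.

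We write $X\prec\Lambda$ if $\|X\|_{L^p}\lesssim\Lambda$ for every fixed $p$, and $X=O_2(\Lambda)$ if this holds for $p=2$. An event is *overwhelming* if it fails with probability $\lesssim d^{-p}$ for every fixed $p$. If $X\prec\Lambda$, then $|X|\le d^c\Lambda$ is overwhelming for each fixed $c>0$.

**Norms.** A *suffix function at layer $j$* is a scalar or vector-valued function $G$ on $\mathbb S_j$ determined by $U_{j+1},\dots,U_L$. The symbol $\int$ denotes the uniform average on the sphere, and $\nabla$ the spherical gradient. Let $G_m$ be the degree-$m$ harmonic component, taken coordinatewise, and let $\|G_m\|^2=\int|G_m|^2$. Set
$$
\tau=d^{-1/5},\qquad\beta=d^{-3D/5},\qquad\|G\|_2^2=\mathbb E\!\int|G|^2,\qquad\|G\|_\tau^2=\mathbb E\sum_m\tau^m\|G_m\|^2 .
$$
An additive error $O(d^{-A}\|G\|_2)$ is called *negligible*. **Every bound in terms of $\|G\|_\tau$ is understood up to a negligible error.** We apply these bounds only to functions with $\|G\|_2\le d^{CD^2}$. Since $A\gg D^2$, the omitted errors never affect a conclusion.

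We use four standard facts. For the first two, see Dai and Xu (2013).

**(H1)** For Haar $U\in O(r)$, a fixed scalar $G$ and unit vectors $x,x'$,
$$
\mathbb E\,G(Ux)G(Ux')=\sum_m\|G_m\|^2P_m(\langle x,x'\rangle).
$$
Here $P_m(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,v)^m$, where $v$ is a coordinate of a uniform point of $S^{r-2}$. Hence $|P_m|\le1$, and $\sup_{m'\ge m}|P_{m'}(\rho)|\lesssim(|\rho|+r^{-1/2})^m$ for fixed $m$.

**(H2)** Multiplication by a coordinate, and each coordinate of $\nabla$, send harmonics of degree $m$ to degrees $m\pm1$. Also $\int|\nabla G_m|^2=m(m+r-2)\|G_m\|^2$. Hence $\|h_aG\|_\tau+\|\nabla G\|_\tau\lesssim d\|G\|_\tau$.

**(H3)** (Mehler's formula.) For standard Gaussian vectors $\gamma,\gamma'$ with correlation $\tau$,
$$
\mathbb E[H(\gamma)H'(\gamma')]=\sum_b\tau^b\langle H^{(b)},H'^{(b)}\rangle,
$$
where $H^{(b)}$ is the Hermite component of degree $b$.

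**(H4)** A polynomial of bounded degree in the entries of a Haar matrix has $L^p$ norm at most a constant times its $L^2$ norm, for fixed $p$ and uniformly in $r$. Indeed, $SO(r)$ has log-Sobolev constant $O(1/r)$ (Meckes, 2019), and such polynomials involve only Laplace eigenvalues $O(r)$. Apply hypercontractivity (Gross, 1975) on each component of $O(r)$.

## B Propagation Through the Network

Drop the layer index and write a uniform point as $h=\gamma/\|\gamma\|$, with $\gamma\sim\mathcal N(0,I_r)$. A bar denotes the average of the coordinates. Put
$$
z=\frac{\gamma^{\odot k}-\mu_k\mathbf 1}{s},\qquad\tilde z=z-\bar z\mathbf 1,\qquad N=\frac{\|\tilde z\|^2}{r},\qquad N_0=\frac{\|\gamma\|^2}{r}.
$$
Let $\mathsf J$ be the Jacobian of $\Phi$ at $h$. Below the last layer, direct calculation gives
$$
\begin{aligned}
\Phi&=\frac{B\tilde z}{\sqrt{rN}},&\qquad
\mathsf J&=\frac ks\sqrt{\frac{N_0}{N}}\,(I-\Phi\Phi^\top)B\operatorname{diag}(\gamma^{\odot(k-1)}),\\
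\phi&=\tfrac12\log N-\tfrac k2\log N_0,&\qquad
\nabla\phi&=\frac k{\sqrt r}\Big(\frac{\sqrt{N_0}}{sN}\,\gamma^{\odot(k-1)}\odot\tilde z-\frac{\gamma}{\sqrt{N_0}}\Big).
\end{aligned}
\tag{2}
$$
Both $N-1$ and $N_0-1$ are $\prec d^{-1/2}$, and $N_0^{-1}\prec1$.

We also have $N^{-1}\prec1$. With $b=\lfloor r/2\rfloor$, observe that $rN\ge\frac12\sum_{a\le b}(z_{2a-1}-z_{2a})^2$. Choose $c>0$ with $\mathbb E|z_1-z_2|^{-c}<\infty$. The AM–GM and Jensen inequalities then give
$$
\mathbb EN^{-p}\lesssim\big(\mathbb E|z_1-z_2|^{-2p/b}\big)^b\le\big(\mathbb E|z_1-z_2|^{-c}\big)^{2p/c}.
$$

**Lemma B.1 (Trajectories).** *The following hold uniformly in $i\le j\le L$.*

*(a) $F_j,\phi_j\prec d^{-1/2}$ and $\|\nabla\phi_j\|\prec1$.*

*(b) Two trajectories started at layer $i$ from independent uniform points satisfy $\langle h_j,h_j'\rangle\prec d^{-1/3}$.*

*(c) The Jacobian $J_{i\to j}=\partial h_j/\partial h_i$ satisfies $\|J_{i\to j}\|\prec\sqrt d\,k^{j-i}$. Consequently $\|\nabla F_i\|\prec d^2$.*

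*Proof.* (a) Each $h_j$ is marginally uniform, so (2) applies for $j<L$. For the last layer use $\phi_L=\log(\overline{\gamma^{\odot k}}/\mu_k)-\frac k2\log N_0$ and $\overline{\gamma^{\odot k}}\ge N_0^{k/2}$. Summing a geometric series gives the bound on $F_j$.

(b) Condition on an overlap $\rho$ entering a layer, with $|\rho|\le d^{-1/3}$. The two preactivations have the law of the directions of $\gamma$ and $\gamma''+t\gamma$. Here $\gamma''$ is an independent Gaussian vector, and $t\prec d^{-1/3}$ is chosen to make the cosine equal to $\rho$.

The empirical covariance of $\gamma^{\odot k}$ and $(\gamma''+t\gamma)^{\odot k}$ is a polynomial in $t$ with coefficients $\prec1$. Its constant and linear coefficients are $\prec d^{-1/2}$, by independence and $\mu_{k-1}=0$. The covariance is therefore $\prec d^{-1/2}$. Both empirical variances differ from $s^2$ by $\prec d^{-1/3}$. So the next overlap is overwhelmingly at most $d^{-1/3}$ in absolute value. The same holds for the initial overlap. Take a union bound over layers.

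(c) Let $v\perp x_{j-1}$ be a unit vector determined by the input and $U_1,\dots,U_{j-1}$. Then $(h,w)=(U_jx_{j-1},U_jv)$ is a uniform orthonormal pair, independent of this past. By (2),
$$
\|\mathsf Jw\|\le\frac ks\sqrt{N_0/N}\,\|\gamma^{\odot(k-1)}\odot w\| .
$$
The right side is $\prec1$ and converges in probability to $k\sqrt{\mu_{2k-2}}/s$, so it converges in every $L^p$. Since $\mu_k^2\le\mu_{2k-2}$ and $\mu_{2k}=(2k-1)\mu_{2k-2}$, the limit is at most $k/\sqrt{2k-2}<k$.

For fixed $p$ and large $d$, each layer thus multiplies the $L^p$ norm of a tangent vector by at most $k$. Iterate, and sum over an orthonormal basis. Finally, $\nabla F_i=\sum_{j\ge i}k^{i-j}J_{i\to j}^\top\nabla\phi_j$. ∎

All functions below are smooth away from the zero set of the unnormalized last preactivation. This algebraic set has codimension at least $r_L\ge2$, because each layer is a finite-to-one map followed by a linear surjection. It does not obstruct integration by parts for functions with square-integrable gradient.

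Call an input *good* if, for all $i\le j\le L$,
$$
\|g_j\|_\infty\le\log d,\qquad|\phi_j|\le0.1,\qquad\Big|\sum_a\eta(g_{j,a})\Big|\le d^{\frac12+\frac1{2D}},\qquad\|J_{i\to j}\|\le d\,k^{j-i}.
$$
Since $\mathbb E\eta(\gamma)=0$, we have $\sum_a\eta(g_{j,a})\prec\sqrt d$. With Lemma B.1, this shows that being good is overwhelming.

**Lemma B.2 (Stability).** *Fix a good input and $\ell\le L$. The hatted quantities extend holomorphically to the complex ball*
$$
\epsilon:=\Big(\sum_{j\le\ell}k^{2(\ell-j)}\|\widehat U_j-U_j\|_F^2\Big)^{1/2}\le d^{-7}.
$$
*On this ball, $\|\widehat h_j-h_j\|\le d^3k^{j-\ell}\epsilon$ for $j\le\ell$, and $R_\ell$ differs from its true value by at most $d^5\epsilon$. Moreover $|\widehat\omega_j|\le d^{D/2+1}$ for $j\le\ell+1$.*

*Proof.* Move $h_j$ by at most $d^{-1/2}$ in $\mathbb C^{r_j}$. Then $B_jg_j^{\odot k}/\sqrt{r_j}$ and $\overline{g_j^{\odot k}}$ move by $o(1)$. Replacing $\|v\|$ by $\sqrt{v^\top v}$ therefore extends $\Phi_j$ and $\phi_j$ to bounded holomorphic functions. On the ball of half this radius, their first and second derivatives are $\lesssim\sqrt d$ and $\lesssim d$.

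Let $\Delta_j=\widehat h_j-h_j$. Then $\Delta_j=\sum_{i\le j}J_{i\to j}u_i$ with
$$
\|u_i\|\lesssim k^{i-\ell}\epsilon+d\|\Delta_{i-1}\|^2 .
$$
If the claim holds before layer $j$, then $\|u_i\|\lesssim k^{i-\ell}\epsilon$ for $i\le j$. Hence $\|\Delta_j\|\lesssim d^2k^{j-\ell}\epsilon$, which closes the induction. Summing $k^{\ell-j}O(\sqrt d)\|\Delta_j\|$ gives the bound on $R_\ell$.

Newton's identities give
$$
|e_t(v)|\lesssim\Big(\Big|\sum_a\eta(v_a)\Big|+\Big(\sum_a|\eta(v_a)|^2\Big)^{1/2}\Big)^t .
$$
For $v=\varrho\widehat h_j$ we have $\|v-g_j\|\prec1$ with respect to $\varrho$. The expression in parentheses is thus $\prec d^{1/2+1/(2D)}$. It follows that $|\widehat\omega_j|\lesssim d^{(D+1)/2}$. ∎

**Lemma B.3 (Sample averages).** *Let $G$ be a scalar suffix function at layer $j$. Let $\xi\prec1$ be a function of the input and $U_1,\dots,U_{j-1}$. Then $\mathbb P_n[\xi\,G(h_j)]=O_2(\|G\|_\tau)$.*

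*Proof.* Expand the square and average over $U_j$ using (H1). Equal sample indices contribute $\lesssim\|G\|_2^2/n$. Distinct indices contribute at most
$$
\sum_m\mathbb E\|G_m\|^2\;\mathbb E\big|\xi\xi'P_m(\langle x_{j-1},x_{j-1}'\rangle)\big| .
$$
By Lemma B.1(b), the last factor is $\lesssim\tau^{\min(m,10A)}$. ∎

## C Reweighting One Layer

In this appendix $\gamma,\gamma'\in\mathbb R^r$ are standard Gaussian vectors with correlation $\tau$, and a prime means evaluation at $\gamma'$. An *admissible sum* is an expression
$$
r^{-w}\sum_{a\le r}q(\gamma_a,\gamma_a'),\qquad w\in\{1,2\},
$$
where $q$ has bounded coefficients and total degree at most $2kw$, and where $\mathbb Eq=O(\tau)$ if $w=1$.

**Lemma C.1 (Each order of the weight gains a power of $d$).** *For fixed $t$ and $M$, admissible sums $\mathsf s_1,\dots,\mathsf s_M$ satisfy*
$$
\big|\mathbb E[e_t\,e_t'\,\mathsf s_1\cdots\mathsf s_M]\big|\lesssim d^{-6t/5}\tau^M .
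$$

*Proof.* Expand
$$
e_te_t'=\sum_{|S|=|S'|=t}\ \prod_{a\in S}\eta(\gamma_a)\prod_{a\in S'}\eta(\gamma_a').
$$
Fix $S,S'$. In each admissible sum, separate the terms indexed by $S\cup S'$ from the rest. The rest is independent of those coordinates and is $\prec\tau$. A separated term has prefactor $r^{-w}\lesssim\tau d^{-4w/5}$.

Multiply out and extract $\tau^M$. There are $O(1)$ terms, and each factorizes over $a\in S\cup S'$. Let $v$ be the sum of the exponents $w$ of the separated terms at $a$. This coordinate carries the prefactor $d^{-4v/5}$ and a polynomial of degree at most $2kv$.

- Suppose $a$ lies in only one set, say $S$. The conditional expectation of the polynomial given $\gamma_a$ has degree at most $2kv$. By (1), the term vanishes unless $v\ge2$. The coordinate contributes $\lesssim d^{-8/5}$.
- Suppose $a\in S\cap S'$ and $v\le3$. Each monomial has degree at most $kv$ in one of its two variables. After multiplication by $\eta$, that factor is orthogonal to polynomials of degree below $k(3-v)$. By (H3) and $k\ge4$, the expectation is $\lesssim\tau^{k(3-v)}\le d^{-4(3-v)/5}$. The coordinate contributes $\lesssim d^{-12/5}$. For $v>3$ the prefactor alone gives this bound.

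Each coordinate can be chosen in at most $d$ ways. After summation, the two types contribute $d^{-3/5}$ and $d^{-7/5}\le d^{-6/5}$ each. The claim follows from $|S\triangle S'|+2|S\cap S'|=2t$. ∎

Let $G$ be a scalar suffix function and $V$ a suffix vector field at layer $i+1$. With $U=U_{i+1}$, define suffix functions at layer $i$ by
$$
\mathcal T_tG=\bar e_t\cdot G(U\Phi),\qquad\mathcal T_tV=\bar e_t\cdot\mathsf J^\top U^\top V(U\Phi),\qquad\mathcal T=\sum_{t\le D}\mathcal T_t .
$$

**Lemma C.2 (One layer back).** *For $t\le D$ the following hold.*

*(a) The three bounds*
$$
\|\mathcal T_tG\|_\tau\lesssim d^{-\frac{3t}5}\|G\|_\tau,\qquad
\|(\mathcal T_tG)\nabla\phi\|_\tau\lesssim d^{\frac12-\frac{3t}5}\|G\|_\tau,\qquad
\|\mathcal T_tV\|_\tau\lesssim d^{-\frac1{10}-\frac{3t}5}\|V\|_\tau .
$$

*(b) If $\int G=0$, then $\|\mathcal T_0G\|_\tau\lesssim d^{-1/10}\|G\|_\tau$.*

*(c) $\int\mathcal TG=\int G+O_2(\beta\|G\|_\tau)$.*

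*Proof.* Condition on $G$ and $V$, which are independent of $U$. Below, a "high order" is a constant depending only on $A$ and $D$.

**Step 1: From the sphere to Gaussian space.** For $H$ on $\mathbb R^r$, let $\bar H(h)=\mathbb EH(\varrho h)$. We claim that
$$
\sum_m\tau^m\|\bar H_m\|^2\lesssim\mathbb E[HH'],
\tag{3}
$$
up to $\mathbb EH^2$ times any prescribed negative power of $d$. Only bounded $m$ matter. Let $P$ be a homogeneous harmonic polynomial of degree $m$ with $\int P^2=1$. Then
$$
\int\bar HP=\mathbb E\big[H(\gamma)P(\gamma/\sqrt r)N_0^{-m/2}\big].
$$
Expand $N_0^{-m/2}$ around $1$ to high order. The polynomial $P(\gamma/\sqrt r)(N_0-1)^b$ has degree $m+2b$ and $L^2$ norm $\lesssim d^{-b/2}$. By (H3), its inner product with $H$ is
$$
\lesssim d^{-b/2}\tau^{-m/2-b}\,\mathbb E[HH']^{1/2}\le\tau^{-m/2}\,\mathbb E[HH']^{1/2}.
$$
This proves (3). Each function in (a) has the form $\bar H$, where $H$ is $e_t(\gamma)$ times a function of $\gamma/\|\gamma\|$. By (H3), $\mathbb E\langle H,H'\rangle$ is a positive semidefinite quadratic form in $H$.

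**Step 2: Averaging over $U$.** Put
$$
\rho=\langle\Phi,\Phi'\rangle,\qquad\kappa_1=r^{-1}\langle\nabla\phi,\nabla\phi'\rangle,\qquad\kappa_2=r^{-1}\operatorname{tr}(\mathsf J^\top\mathsf J').
$$
Since $z_a$ is centered and even, $\mathbb Ez_az_a'=O(\tau^2)$. Hence $\rho\prec\tau^2$. By (H1), the harmonics of $G$ above a high order contribute negligibly. The same holds for $V$, after expanding $U^\top V$ in the entries of $U$. We may therefore treat one bounded degree $m$ at a time.

Write $G_m(x)=\langle\mathsf A,x^{\otimes m}\rangle$ with $\mathsf A$ symmetric and traceless. Then $\|\mathsf A\|_F^2\asymp d^m\|G_m\|^2$, and such tensors form an irreducible representation of dimension $\asymp d^m$. By Schur's lemma, the second-moment matrix of the rotated tensor is $\lesssim\|G_m\|^2I$. Taking traces in (3) gives
$$
\|\mathcal T_tG_m\|_\tau^2\lesssim\|G_m\|^2\,\mathbb E[e_te_t'\rho^m],\qquad
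\|(\mathcal T_tG_m)\nabla\phi\|_\tau^2\lesssim d\,\|G_m\|^2\,\mathbb E[e_te_t'\rho^m\kappa_1].
\tag{4}
$$

Next extend $V_m$ as a homogeneous polynomial field, and suppose first that it is divergence free. Its coefficient tensor has order $m+1$, is traceless in every pair of indices, and has squared norm $\asymp d^m\|V_m\|^2$. It lies in the sum of the irreducible representations of shapes $(m+1)$ and, if $m\ge1$, $(m,1)$. Both have dimension $\asymp d^{m+1}$. The same argument gives
$$
\|\mathcal T_tV_m\|_\tau^2\lesssim\|V_m\|^2\,\mathbb E[e_te_t'\rho^m\kappa_2].
\tag{5}
$$
Among harmonic fields of degree $m$, the orthogonal complement of the divergence-free ones consists of
$$
P(x)\,x-\frac{\|x\|^2\,\partial P(x)}{r_{i+1}+2m-4},
$$
where $P$ is harmonic of degree $m-1$ and $\partial$ is the Euclidean gradient. Since $\mathsf J^\top\Phi=0$, the radial term is annihilated by $\mathcal T_t$. On the sphere, the other term is a divergence-free harmonic field of degree $m-2$ with squared norm $\lesssim d^{-1}\|V_m\|^2$. As $d^{-1}\tau^{m-2}\le\tau^m$, it suffices to treat divergence-free fields.

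**Step 3: Applying Lemma C.1.** By (2), $\rho=(\overline{z\odot z'}-\bar z\bar z')/\sqrt{NN'}$ and
$$
\kappa_2=\frac{k^2}{s^2}\sqrt{\frac{N_0N_0'}{NN'}}\cdot\frac1r\sum_a(\gamma_a\gamma_a')^{k-1}\Big(1-\frac1r-\frac{\tilde z_a^2}{rN}-\frac{\tilde z_a'^2}{rN'}+\frac{\rho\,\tilde z_a\tilde z_a'}{r\sqrt{NN'}}\Big).
$$
The leading sum is admissible with $w=1$, because $k-1$ is odd. After expanding $\tilde z_a=z_a-\bar z$, the other sums are admissible with $w=2$. So are the sums in $\kappa_1$.

Thus each of $\rho,\kappa_1,\kappa_2$ is a sum of $O(1)$ products. Each product consists of at least one admissible sum and powers of $N,N',N_0,N_0'$. The normalizers are themselves polynomials in admissible sums:
$$
N-1=\frac1r\sum_a(z_a^2-1)-\bar z^2,\qquad N_0-1=\frac1r\sum_a(\gamma_a^2-1).
$$
Expand their powers around $1$ to high order. The remainders are negligible, because $N-1,N_0-1\prec d^{-1/2}$ and the inverses are $\prec1$. Lemma C.1 now gives
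$$
\mathbb E[e_te_t'\rho^m]\lesssim d^{-6t/5}\tau^m,\qquad
\mathbb E[e_te_t'\rho^m\kappa_b]\lesssim d^{-6t/5}\tau^{m+1}\quad(b=1,2).
$$
With (4) and (5), this proves (a). For (b), use (4) and $\mathbb E\rho^m\lesssim\tau^{2m}\le\tau^{m+1}$ for $m\ge1$.

**Step 4: The mean.** We have $\int\mathcal T_tG=\mathbb E[e_t\,G(U\Phi)]$. Constants are preserved exactly, and harmonics above a high order contribute negligibly. For bounded $m\ge1$, write
$$
G_m(U\Phi)=G_m(UBz/\sqrt r)\,N^{-m/2}.
$$
Replace $N^{-m/2}$ by its Taylor polynomial $p(N)$ of high order. This changes the terms with $t\le D$ negligibly. The result is a polynomial $Q$ in $\gamma^{\odot k}$, of degree at most $K$ by the choice of $K$.

Since $\sum_te_t=\prod_a(1+\eta(\gamma_a))$, and $\mathbb E[e_tQ]=0$ for $t>K$, condition (1) gives
$$
\sum_{t\le K}\mathbb E[e_tQ]=\mathbb E\,Q(Z_1,\dots,Z_r)=0,
$$
where the $Z_a$ are independent copies of $Z$. The last equality holds because $B(Z_1,\dots,Z_r)^\top$ is rotation invariant and $G_m$ has mean zero. So it suffices to bound the terms with $D<t\le K$. Using $(\mathbb EH)^2\le\mathbb E[HH']$, the argument of Step 2, and Lemma C.1,
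$$
\mathbb E_U\big(\mathbb E[e_tQ]\big)^2\lesssim\|G_m\|^2\,\mathbb E\big[e_te_t'(\overline{z\odot z'}-\bar z\bar z')^mp(N)p(N')\big]\lesssim\beta^2\tau^m\|G_m\|^2 .
$$
This proves (c). ∎

## D Reweighting at Arbitrary Depth

Fix an antisymmetric matrix $X$ with $\|X\|_F\le1$. Let $\partial_i$ be the derivative at $\epsilon=0$ when $U_i$ is replaced by $e^{\epsilon X}U_i$. In particular, $\partial_iF_i=\nabla F_i\cdot Xh_i$.

**Proposition D.1.** *Let $G$ be a scalar suffix function at layer $j$ with $G(h_j),\|\nabla G(h_j)\|\prec d^C$.*

*(a) $\mathbb P_n[\omega_j]=1+O_2(d^{-3/5})$, and $\mathbb P_n[\omega_jG]=\mathbb P_n[\omega_j]\int G+O_2(d^C\beta)$.*

*(b) For $i<j$, the two quantities*
$$
k^{i-j}\,\partial_i\mathbb P_n[\omega_jG]\qquad\text{and}\qquad\mathbb P_n[\omega_jG\,\partial_iF_i]
$$
*are $O_2(d^C)$. If $\int G=0$, they are $O_2(d^C\beta)$.*

*Proof.* In Steps 1 and 2 we assume $\int G=0$ and replace $\omega_j$ by
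$$
\tilde\omega=\prod_{u=j_0}^{j-1}\sum_{t\le D}\bar e_t(h_u),\qquad\text{so that}\qquad\tilde\omega\,G(h_j)=(\mathcal T^{j-j_0}G)(h_{j_0}).
$$
At most $6D$ layers are involved. Implicit constants therefore stay bounded, and all functions have $L^2$ norm at most $d^{CD^2}$.

**Step 1: Mean-zero functions are forgotten.** Let $H$ be a mean-zero suffix function at a layer $u\in[j_0,j]$. Since $\mathcal T$ is bounded, Lemma C.2(c) gives $\int\mathcal T^bH=O_2(\beta\|H\|_\tau)$ for $b\le u-j_0$. Split each iterate into its mean and the remainder. Lemma C.2(a,b) gives
$$
\|\mathcal T^{b+1}H\|_\tau\lesssim d^{-1/10}\|\mathcal T^bH\|_\tau+\beta\|H\|_\tau .
$$
As $\beta=d^{-6D/10}$ and $b\le6D$, we obtain
$$
\|\mathcal T^bH\|_\tau\lesssim d^{-b/10}\|H\|_\tau .
\tag{6}
$$
If $j_0=j-6D$, apply Lemma B.3 at layer $j_0$. Otherwise $j_0=1$. Given the weights, the points $h_1$ are then independent and uniform, so the sample average differs negligibly from the mean. In both cases,
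$$
\mathbb P_n\big[(\mathcal T^{u-j_0}H)(h_{j_0})\big]=O_2\big(d^{(j-u)/10}\beta\,\|H\|_\tau\big).
\tag{7}
$$
Taking $u=j$ gives $\mathbb P_n[\tilde\omega G]=O_2(d^C\beta)$.

**Step 2: Derivatives.** Put $G^u=\mathcal T^{j-u}G$. For the first quantity in (b), let $V^u=\nabla G^u$. For the second, let $V^u=G^u\nabla F_u$. In the second case the chain rule gives
$$
V^u=(\mathcal TG^{u+1})\nabla\phi_u+k^{-1}\mathcal TV^{u+1}.
$$
By (6), (H2), Lemma B.1(c) and Lemma C.2(a), in both cases
$$
\|V^u\|_\tau\lesssim d^{\,C-(j-u)/10}.
\tag{8}
$$

Suppose $j_0\le i<j$. Up to a factor at most one, the quantity to be bounded is the left side of (7), with $u=i$ and $H(h)=V^i(h)\cdot Xh$. Both $G^i$ and $F_i$ are invariant under sign flips, so $\int V^i_a\,h_b=0$ for $a\ne b$. Since $X$ has zero diagonal, $\int H=0$. Now (H2), (7) and (8) give $O_2(d^C\beta)$.

Suppose $i<j_0$, so that $j_0=j-6D$. By Lemma B.1,
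$$
k^{i-j_0}\partial_ih_{j_0}=U_{j_0}\xi,\qquad\partial_iF_i=\xi_0+\nabla F_{j_0}\cdot U_{j_0}\xi .
$$
Here $\xi_0$ and the vector $\xi$ are $\prec d^2$, and they depend only on the input and the layers before $j_0$. We must therefore bound $\mathbb P_n[V^{j_0}\cdot U_{j_0}\xi]$ and $\mathbb P_n[\xi_0G^{j_0}]$. Expand the former in the entries of $U_{j_0}$, which are at most one in absolute value. Lemma B.3, (6) and (8) give $O_2(d^C\beta)$ for both.

**Step 3: Truncation.** Now allow any $G$, and use as weight a single product $\prod_u\bar e_{t_u}(h_u)$ of total order $t=\sum_ut_u$. Repeat the computations above with $\mathcal T_{t_u}$ in place of $\mathcal T$. Use Lemma C.2(a) and Lemma B.3 in place of (6) and (7); this needs no assumption on means. The weighted average of $G$ and both quantities in (b) are then $O_2(d^{C-3t/5})$. For $G=1$, the weighted average is $O_2(d^{-3t/5})$.

Summing over $t\le D$ gives the estimate for $\mathbb P_n[\omega_j]$ and the general bounds in (b). Summing over $t>D$ shows that replacing $\tilde\omega$ by $\omega_j$ changes each quantity by $O_2(d^C\beta)$. This proves the mean-zero statements. Applying the first of them to $G-\int G$ completes (a). ∎

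## E Fourth-Order Moments

**Lemma E.1.** *With probability $1-o(1)$, uniformly in $j$ and $a\ne b$,*
$$
r_j\!\int F_j\,\mathrm{He}_4(g_{j,a})=\lambda_j+o(1),\qquad
r_j\!\int F_j\,\mathrm{He}_2(g_{j,a})\mathrm{He}_2(g_{j,b})=o(1).
$$

*Proof.* Write $g=g_j$ and $r=r_j$. The two test functions have the form $Q=g_aP-\partial P/\partial g_a$, with $P=\mathrm{He}_3(g_a)$ or $P=g_a\mathrm{He}_2(g_b)$. Integration by parts on the sphere gives, for any function $\phi$,
$$
r^{-1/2}\!\int P\,(\nabla\phi)_a=\int\phi\,\Big(Q+\frac{g_a}{r}(g\cdot\partial P-P)\Big).
\tag{9}
$$
Taking $\phi=1$ shows that $\int Q=O(1/d)$.

**The layer's own term.** By (2), $\sqrt r(\nabla\phi_j)_a-\theta(\gamma_a)\prec d^{-1/2}$, where
$$
\theta(t)=\frac{kt^{k-1}(t^k-\mu_k)}{s^2}-kt .
$$
For $j=L$ the same holds with $\theta(t)=kt^{k-1}/\mu_k-kt$. Since $\phi_j\prec d^{-1/2}$, identity (9) yields
$$
r\int\phi_jQ=\mathbb E[P(\gamma)\theta(\gamma_a)]+o(1).
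$$
For the first choice of $P$, the expectation is $\mathbb E\theta'''(\gamma_a)=\lambda_j$. For the second it is zero.

**Deeper terms.** Fix $i>j$ and consider $\int Q\,\phi_i(h_i)\,dh_j$. The mean of $\phi_i$ contributes $O(d^{-3/2})$. Since $\phi_i$ is invariant under signed permutations, it has no harmonics of degrees $1,2,3$.

The part of degrees $4$ to $60$ contributes a polynomial of bounded degree in $U_i$. Condition on the other layers. By (H1) and Lemma B.1, its second moment is
$$
\lesssim d^{-1}\iint|QQ'|\,\big(|\langle x_{i-1},x_{i-1}'\rangle|+d^{-1/2}\big)^4\prec d^{-7/3}.
$$
By (H4), this contribution is $\prec d^{-7/6}$. The part of degree above $60$ contributes $O_2(d^{-10})$, again by (H1).

There are at most $d^4$ choices of $(i,j,Q)$. With probability $1-o(1)$, all these integrals are therefore $O(d^{-1.1})$. Summing with weights $k^{j-i}$ finishes the proof. ∎

## F Proof of the Main Theorem

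*Proof of Theorem 5.1.* For $\ell\le L$, parametrize estimates near the truth by
$$
\widehat U_i=\exp(k^{i-\ell}X_i)\,U_i\quad(i\le\ell),\qquad\|X\|^2=\sum_i\|X_i\|_F^2,
$$
with each $X_i$ antisymmetric. For the analysis, put $\widehat U_{\ell+1}=U_{\ell+1}$. Consider the statistics
$$
S(X)=\mathbb P_n[\widehat\omega_j\,\psi(\widehat g_j)\,R_\ell].
$$
With $j\le\ell$ and $\psi=\psi_{ab}:=g_a^3g_b-g_ag_b^3$, they give the entries of $\Theta_j$ up to scaling. With $j=\ell+1$ and $\psi$ an entry of $\mathrm{He}_4$, they give the entries of $\widehat{\mathcal M}_{\ell+1}$ in the basis of rows of $U_{\ell+1}$.

**Values and Derivatives at the Truth.** Let $T=k^{-1}F_{\ell+1}$. Up to noise terms,
$$
S(0)=\mathbb P_n[\omega_j\psi T],
$$
and the derivative of $S$ in a unit direction $X_i$ is
$$
k^{i-\ell}\,\partial_i\mathbb P_n[\omega_j\psi T]-\mathbb P_n[\omega_j\psi\,\partial_iF_i].
\tag{10}
$$
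To see (10), write $R_\ell=(k^{\ell-L}Y-k^{\ell-1}F_1)+T$, evaluating $F_1$ and $T$ in the perturbed network. At $X=0$ the bracket equals $k^{\ell-L}\zeta$, and its derivative is $-\partial_iF_i$. By independence and Lemma B.1, the noise terms are $O_2(\nu d^{D+C}n^{-1/2})$. This is $O_2(\beta)$, because $K\gg D$.

For $j=\ell+1$, Proposition D.1 gives $S(0)=\mathbb P_n[\omega_j]\int\psi T+O_2(d^C\beta)$. It also shows that all derivatives are $O_2(d^C)$.

Now let $j\le\ell$ and $\psi=\psi_{ab}$. This function is odd in $g_a$, while $T$ is sign invariant as a function of $h_j$. Hence $S(0)=O_2(d^C\beta)$. If $\ell=L$, then $T=0$ and $S(0)$ consists of the noise term alone. For (10) there are three cases.

- If $i<j$, apply Proposition D.1(b) to $G=k^{j-\ell}\psi T$ and to $G=\psi$. Both have mean zero, and Lemma B.1 verifies the size hypotheses. Thus (10) is $O_2(d^C\beta)$.
- If $i>j$, then $k^{i-\ell}\partial_iT$ and $\partial_iF_i$ are sign-invariant suffix functions at layer $j$, of size $\prec d^C$. Their products with $\psi$ have mean zero. The proof of Proposition D.1(a) uses only the $L^2$ norm of $G$, so (10) is $O_2(d^C\beta)$.
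- If $i=j$, then $k^{j-\ell}\partial_j(\psi T)$ has mean zero, being a derivative along a rotation. So the first term of (10) is $O_2(d^C\beta)$. The second is $-\mathbb P_n[\omega_j]\int\psi\,\partial_jF_j+O_2(d^C\beta)$.

In the last case, rotation invariance of the measure and sign invariance of $F_j$ give
$$
\int\psi_{ab}\,\partial_jF_j=-\int F_j\,\partial_j\psi_{ab}=(X_j)_{ab}\int F_j\,(g_a^4-6g_a^2g_b^2+g_b^4).
$$
The last polynomial equals $\mathrm{He}_4(g_a)+\mathrm{He}_4(g_b)-6\mathrm{He}_2(g_a)\mathrm{He}_2(g_b)$. By Lemma E.1, its integral against $F_j$ is $(2\lambda_j+o(1))/r_j$.

**One Event for All Rounds.** The following hold simultaneously with probability $1-o(1)$.

1. All sample inputs are good, and $\mathbb P_n|\zeta|\le d$.
2. The conclusion of Lemma E.1 holds.
3. $\mathbb P_n[\omega_j]\in[0.9,1.1]$ for every $j$. This fails with probability $\lesssim L\,d^{-6/5}$.
4. Each $O_2$ bound above holds as a numerical bound, with an extra factor $d^C$. This follows from Chebyshev's inequality, since there are at most $d^C$ rounds, statistics and coordinate directions.

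By Lemma B.2 and Cauchy's estimate, each $S(X)$ differs from its first-order expansion by at most $d^{D/2+C}\|X\|^2$ when $\|X\|\le d^{-8}$. Hence, for **all** such $X$,
$$
\|X+\Theta\|\le\tfrac14\|X\|+d^{D/2+C}\|X\|^2+b_\ell,
\tag{11}
$$
$$
\big\|\widehat{\mathcal M}_{\ell+1}-\mathbb P_n[\omega_{\ell+1}]\,\mathcal M_{\ell+1}\big\|_F\le d^C(\beta+\|X\|)+d^{D/2+C}\|X\|^2 .
\tag{12}
$$
Here $b_\ell=d^C\beta$ for $\ell<L$, and $b_L=\nu d^{D+C}n^{-1/2}$. Because these bounds are uniform in $X$, the sample may be reused. A relabeling preserves $\phi_j$ and $\omega_j$ and acts isometrically on $X$, $\Theta$ and the tensors. So (11) and (12) hold around every relabeling of the truth.

**Stage II.** Let $\epsilon_\star=d^{-11D/20}$. Choose $D$ so large that, for all the absolute exponents $C$ in this proof,
$$
d^{D/2+C}\epsilon_\star=d^{C-D/20}=o(1),\qquad d^C\beta/\epsilon_\star=d^{C-D/20}=o(1).
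$$
One correction replaces $X$ by $X^+=X+\Theta+O(\|X\|\|\Theta\|)$. If $\|X\|\le\epsilon_\star$, then (11) gives
$$
\|X^+\|\le\tfrac12\|X\|+2b_\ell\le\epsilon_\star .
$$
Thus Stage II, started within distance $\epsilon_\star$, ends with
$$
\|X\|\le4b_\ell+d^{-K}\delta .
\tag{13}
$$

**Stage I.** Suppose (13) holds after a round $\ell<L$; for $\ell=0$ there is nothing to assume. By (12), $\widehat{\mathcal M}_{\ell+1}$ is within $d^C\beta$ of $\mathcal M^\star=\mathbb P_n[\omega_{\ell+1}]\mathcal M_{\ell+1}$.

Work in the basis of rows of $U_{\ell+1}$. By sign symmetry and Lemma E.1, each elementary off-diagonal symmetric matrix is an eigenvector of $\mathcal M^\star$ with eigenvalue $o(1)$. On diagonal matrices, $\mathcal M^\star$ acts as a symmetric matrix $\Lambda$ with $\Lambda_{aa}\ge7$ and $\Lambda_{ab}=o(1)$ for $a\ne b$.

Let $\Gamma$ be the fresh Gaussian matrix. Then $(\mathcal M^\star-I)_+[\Gamma]$ is diagonal, with diagonal vector $(\Lambda-I)_+(\Gamma_{aa})_a$. If $v$ is the normalized difference of two standard basis vectors, then
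$$
\|(\Lambda-I)_+v\|\ge v^\top(\Lambda-I)v\ge1 .
$$
Any two diagonal entries therefore differ by a Gaussian of variance at least one. With probability $1-O(d^{-2})$, all gaps exceed $d^{-4}$ and $\|\Gamma\|_F\le d^2$.

Taking the positive part is the projection onto a convex cone, so it is $1$-Lipschitz in Frobenius norm. The Davis–Kahan theorem now shows that $\widehat U_{\ell+1}$ is within $d^C\beta$ of $U_{\ell+1}$, up to a signed permutation of rows. We absorb this permutation into the relabeling.

**Closing the Induction.** Passing from $\ell$ to $\ell+1$ multiplies the old coordinates $X_i$ by $k$. The next Stage II thus starts with $\|X\|\le d^C\beta\le\epsilon_\star$, and it restores (13). The bound $b_\ell$ does not depend on errors from previous rounds, so the exponents do not grow. The events concerning $\Gamma$ fail with total probability $O(1/d)$.

After round $L$,
$$
\|\widehat W_j-W_j\|_F=\|\widehat U_j-U_j\|_F\le k^{j-L}\|X_j\|_F .
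$$
Together with (13) and $K\gg D$, this gives the stated error. Each step costs $O_k(n\,d^C)$ operations, and there are $O(L\log(d^K/\delta))$ steps. ∎

*Proof of Corollary 5.2.* Being good is overwhelming. By Markov's inequality over the weights, with probability $1-o(1)$ the inputs that are not good have Gaussian measure at most $d^{-10}$. On a good input,
$$
\log\frac{\widehat f(x)}{f^\star(x)}=\sum_{j=1}^Lk^{L-j}\big(\phi_j(\widehat h_j)-\phi_j(h_j)\big).
$$
Lemma B.2 with $\ell=L$ bounds the absolute value of this sum by $d^5\varepsilon$. ∎
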